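# Bounding the spread of conserved quantities in open quantum dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn conservation laws from data find sums of geometrically local observables whose expectation values are constant. In an open system such a quantity need not generate a symmetry, and its variance can grow. We determine how fast. For any local Lindbladian on a chain of $N$ sites and any initial state, the variance gained in time $T$ is $\mathcal O(NT/\log T)$. A fixed translation-invariant Lindbladian attains this bound for all large $T\le N$. In two or more dimensions the largest possible gain is $\Theta(NT)$. The one-dimensional bound also gives a Noether theorem for infinite chains: if there is a translation-invariant steady state with full-rank marginals, every translation-invariant conservation law generates a strong symmetry.

## I. Introduction

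Conservation laws can now be discovered from experimental data. Zhan, Elben, Huang and Tong [1] showed how randomized measurements reveal every sum of geometrically local observables whose expectation value is constant under an unknown Hamiltonian or Lindbladian. The same idea has since been used to learn Hamiltonians at long times [2]. For applications such as error mitigation [3], it matters whether a learned law holds in each run of an experiment or only on average.

In a closed system the two notions agree. An observable whose mean is conserved for all states commutes with the Hamiltonian, so its whole distribution is conserved. For open systems this implication fails [4, 5]. A jump that turns two neighboring bits $10$ into $11$ or $00$ with equal probability conserves the mean particle number, but increases its variance.

In this work, we ask how fast a conserved quantity can spread in this way. Locality allows the variance to grow by $\mathcal O(NT)$ on $N$ sites in time $T$. We show that no chain can sustain this rate, and that the true maximum in one dimension is $\Theta(NT/\log T)$. The reason is that local currents must carry away the fluctuations created by the jumps, at every length scale up to $T$, and a bounded current cannot serve all these scales at full strength.

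We make this precise with an inequality that sums over scales. It requires no translation invariance, detailed balance or decay of correlations. We then construct two examples. The first is a chain that uses local feedback to attain the bound. The second is a layered spin system, which shows that the logarithm is already absent in two dimensions.

The relation between conservation laws and symmetries in open systems has been studied before. An observable generates a symmetry exactly when it and its square are both conserved [6, 7]. A conserved observable of a finite system generates a symmetry on the non-decaying subspace [4, 8, 9]. Quantitatively, that argument bounds the variance by $N^2$, which gives no information for $T\le N$ or in the thermodynamic limit. Ref. [10] studies the opposite failure, of symmetry without conservation, and Ref. [11] discusses variance growth in few-body examples.

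The closest many-body results are classical. Fukś [12] characterized the probabilistic cellular automata that conserve a mean particle number. For the usual voter model, duality with random walks [13] gives variance growth of order $N\sqrt T$, $NT/\log T$ and $NT$ in dimensions one, two and higher. Renormalization arguments for conserving drift with nonconserving noise [14, 15] predict a roughness exponent that vanishes in one dimension in the driven case, which suggests that this dimension is marginal. To our knowledge, the optimal rate over all local dynamics was not known, even for classical systems.

## II. Problem Description

**Conservation laws.** We consider $N$ sites on a $D$-dimensional lattice, each holding finitely many qubits. Observables evolve under $\mathcal L^\dagger=\sum_x\mathcal L_x^\dagger$, where

$$
\mathcal L_x^\dagger(A)=i[h_x,A]+\sum_a\Big(L_{xa}^\dagger AL_{xa}-\tfrac12\{L_{xa}^\dagger L_{xa},A\}\Big).
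$$

Let $O=\sum_xo_x$ with each $o_x$ Hermitian. We assume that $h_x$, $L_{xa}$ and $o_x$ are supported within distance $r$ of $x$, and that $h_x$, $\sum_aL_{xa}^\dagger L_{xa}$ and $o_x$ have norm at most one.

We call $O$ *conserved* if $\mathcal L^\dagger(O)=0$. Product states span the space of operators, so this is conservation in the sense of Ref. [1] for the ensemble of random product states. Quantities conserved only for special initial states are not covered here.

**Spread and symmetry.** Expanding both sides shows that, for Hermitian $A$,

$$
\mathcal L^\dagger(A^2)=\{A,\mathcal L^\dagger(A)\}+\Gamma(A),\tag{1}
$$

where $\Gamma=\sum_x\Gamma_x$ and $\Gamma_x(A)=\sum_a[L_{xa},A]^\dagger[L_{xa},A]\ge0$. We call the local operator $\gamma_x=\Gamma_x(O)$ the *symmetry defect*. The *spread* of a conserved $O$ from the initial state $\rho$ is

$$
S(\rho,T)=\operatorname{Var}_{\rho(T)}(O)-\operatorname{Var}_\rho(O)=\int_0^T\sum_x\operatorname{tr}[\rho(t)\gamma_x]\,dt.\tag{2}
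$$

It vanishes for all $\rho$ exactly when $O$ commutes with every jump operator, and hence also with $H=\sum_xh_x$. In that case $O$ generates a *strong symmetry* [16]. Since $O^2$ is a sum of few-body terms, the spread can be estimated from the same randomized measurements that are used to learn $O$.

**Infinite systems.** A state $\omega$ of the infinite lattice is *steady* if $\omega(\mathcal L^\dagger(A))=0$ for every local $A$. On the infinite chain, we call $O$ conserved if

$$
\mathcal L^\dagger(o_x)=j_{x-1}-j_x\tag{3}
$$

for local Hermitian currents with $\sup_x\|j_x\|<\infty$. For translation-invariant systems this is equivalent to conservation on all long rings (Appendix A).

Throughout, $c$ and $C$ denote positive constants that do not depend on system size or time, and may change from line to line.

## III. Rigorous Guarantees

We first bound the spread on a chain.

**Theorem 1.** *Let $D=1$, with open or periodic boundary conditions. For every conserved $O$, every initial state $\rho$ and every $T\ge2$,*

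$$
S(\rho,T)\le C\,\frac{NT}{\log T},
$$

*where $C$ depends only on $r$. The same bound holds for a piecewise continuous time-dependent Lindbladian that conserves $O$ at every time.*

The proof is in Appendix A of the Supplemental Material. This bound is far above the $N\sqrt T$ of the voter chain, but it cannot be improved.

**Theorem 2.** *There are a time-independent, translation-invariant, nearest-neighbor Lindbladian on a chain, with a fixed number of qubits per site, and a conserved sum $O$ of on-site terms with the following property. For all sufficiently large $T$ and all $N\ge T$, some computational basis state $\rho$ satisfies*

$$
S(\rho,T)\ge c\,\frac{NT}{\log T}.
$$

Only the initial state depends on $T$. The proof is in Appendices B and C.

Next we turn to infinite chains, where $O^2$ is not an observable and the finite-volume Noether theorem does not apply.

**Theorem 3.** *Let $O$ be conserved on the infinite chain. Every steady state $\omega$ and every interval $I$ with $|I|\ge2$ satisfy*

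$$
\frac1{|I|}\sum_{x\in I}\omega(\gamma_x)\le\frac C{\log|I|}.
$$

*In particular, if $\mathcal L$, $O$ and $\omega$ are translation invariant, then $\omega(\gamma_x)=0$. If, in addition, all finite marginals of $\omega$ have full rank, then $O$ generates a strong symmetry on every long ring.*

This is also proved in Appendix A. Finally, neither the logarithmic slowdown nor the vanishing of the defect extends to higher dimensions.

**Theorem 4.** *For each $D\ge2$ there are a translation-invariant, nearest-neighbor Lindbladian on the $D$-dimensional torus and a conserved sum of on-site terms such that, for all sufficiently large $T\le N$, some computational basis state satisfies $S(\rho,T)\ge cNT$. On the infinite lattice, this Lindbladian has a translation-invariant steady state with $\omega(\gamma_x)>0$.*

The proof is in Appendix D.

## IV. Examples

Both examples are classical jump processes. A local transition $u\to v$ of rate $g$ corresponds to the jump operator $\sqrt g\,|v\rangle\langle u|$, and $\mathcal L^\dagger$ then acts on diagonal observables as the classical generator. Theorems 1 and 2 therefore show that quantum coherence does not increase the optimal rate.

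### A. Fastest spreading in a chain with feedback

We divide the chain into cells. In each round a cell makes a fair bet, changing its normalized charge by a random amount of size $\sigma$. It records its excess charge in about $\log T$ signed accounts. Charge stays in account $k$ for about $2^k$ rounds and then passes to account $k+1$. Odd accounts move to the right and even accounts stay in place, so account $k$ disperses charge over a distance of order $2^k$.

The accounts are only bookkeeping. The physical density is their sum, and the physical current is the sum of the odd ones. Each account has typical size $\sigma$. Bounding these sums term by term would force $\sigma\sim1/\log T$ and give a spread of only $NT/\log^2T$. However, the accounts are weakly correlated and add in quadrature, as the dyadic scales do in planar optimal matching [17]. This permits $\sigma^2\sim1/\log T$.

At this noise strength some cells would overflow. We therefore let a cell skip its bet whenever a partial sum of its accounts is large. We prove that, with high probability, this local rule keeps the density and current bounded everywhere, while each bet still takes place with constant probability.

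### B. Linear spreading in a layered voter model

In the second example, each spin on a square lattice copies its two vertical neighbors and one horizontal neighbor. The horizontal direction depends on the row. Layered drifts of this kind produce superdiffusion and transient walks [18, 19].

We choose the directions so that a disturbance disperses over an area of at least order $t^{5/4}$ in time $t$. Since $t^{-5/4}$ is integrable, fluctuations are removed fast enough for spins to keep flipping at a constant rate. Storing the directions in frozen qubits makes the dynamics translation invariant.

## V. Conclusion and Outlook

We have found the largest rate at which a conserved quantity can spread under local Markovian dynamics. For $T\le N$ it is $\Theta(NT/\log T)$ in one dimension and $\Theta(NT)$ in higher dimensions. A conservation law learned on a chain therefore always approaches a symmetry, in the sense that its defect averaged over space and time tends to zero. The approach can be logarithmically slow.

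Our optimal chain is engineered, and its initial state is tailored to $T$. We do not know the optimal rate from a fixed translation-invariant product state. It would also be interesting to find the rate for power-law interactions, and for dynamics that conserve a dipole moment as well.

---

# Supplemental Material

Appendix A proves Theorems 1 and 3. Appendix B analyzes the feedback scheme as a real-valued recursion, and Appendix C implements it by a local Lindbladian, which proves Theorem 2. Appendix D proves Theorem 4.

## Appendix A: Bounding the spread in one dimension

We first simplify the geometry. A ring is folded into an open chain by merging sites $x$ and $N+1-x$. We then merge blocks of $2r$ consecutive sites, group the terms, and rescale $O$ and time by constants depending on $r$. No estimate below involves the local dimension. We may therefore assume that $h_x$, $L_{xa}$ and $o_x$ act on $\{x,x+1\}$, where $1\le x\le R\le N$ in the finite case.

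### 1. Bounded currents

**Lemma 5.** *On a finite open chain, a conserved $O$ satisfies (3) with $j_0=j_R=0$ and $\|j_x\|\le72$.*

*Proof.* Since $\|\mathcal L_z^\dagger(A)\|\le4\|A\|$, the operator $\mathcal L^\dagger(o_y)$ has norm at most $12$. It is supported in $[y-1,y+2]$. Define

$$
j_x=-\sum_{y\le x}\mathcal L^\dagger(o_y)=\sum_{y>x}\mathcal L^\dagger(o_y).
$$

The two expressions show that $j_x$ is supported in $[x,x+2]$. Apply the normalized partial trace over all other sites to the first expression. The terms with $y\le x-3$ become scalars, so $\|j_x-c_x\mathbb 1\|\le36$ for some real $c_x$. A finite system has a steady state, and $j_x$ has mean zero in it. Hence $|c_x|\le36$. ∎

For a translation-invariant system, expand $\mathcal L^\dagger(o_0)$ in Pauli strings. Conservation on a long ring means that the identity has coefficient zero and that the coefficients in each translation class sum to zero. Then $\mathcal L^\dagger(o_0)$ is a combination of differences between a string and one of its translates. Each difference telescopes, which gives (3). The converse follows by summing (3) around the ring.

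### 2. Summing over scales

**Lemma 6.** *Suppose that (3) holds for $1\le x\le R$, with $\|j_x\|\le J$ for $0\le x\le R$. Let $O_R=\sum_{x=1}^Ro_x$ and let $\ell\ge3$ be an integer. There is an operator $0\le V\le\ell R$, depending only on $\ell$ and the $o_x$, such that every state $\omega$ satisfies*

$$
c\log\ell\;\,\omega(\Gamma(O_R))\le\omega(\mathcal L^\dagger(V))+2\pi J\sqrt{RR'}.\tag{A1}
$$

*Here $R'=R+2\ell$ in general, and $R'=R$ if $j_0=j_R=0$.*

*Proof.* Within this proof, set $o_y=0$ outside $[1,R]$, $j_x=j_0$ for $x<0$, and $j_x=j_R$ for $x>R$. Then (3) holds for all integers. Define

$$
O_{x,w}=\sum_{y=x+1}^{x+w}o_y,\qquad V=\sum_{w=1}^{\ell}\frac1{w^2}\sum_{x\in\mathbb Z}O_{x,w}^2.
$$

The inequality $O_{x,w}^2\le w\sum_{y=x+1}^{x+w}o_y^2$ gives $0\le V\le\ell R$. Since $\mathcal L^\dagger(O_{x,w})=j_x-j_{x+w}$, Eq. (1) gives

$$
\mathcal L^\dagger(V)=\sum_{w=1}^{\ell}\frac1{w^2}\sum_x\Gamma(O_{x,w})+\sum_{y,z}\kappa(y-z)\{o_y,j_z\}.\tag{A2}
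$$

Here $\kappa=\sum_{w\le\ell}w^{-2}\kappa_w$, where $\kappa_w$ equals $1$ on $[1,w]$, $-1$ on $[1-w,0]$, and $0$ elsewhere.

Consider the first term of (A2). The jump operators at $z$ commute with all $o_y$ except possibly $o_{z-1}$, $o_z$ and $o_{z+1}$. Hence $\Gamma_z(O_{x,w})=\Gamma_z(O_R)$ whenever the window contains these three indices. For $w\ge3$ this holds for $w-2$ values of $x$. All other contributions are positive semidefinite, so the first term is at least

$$
\sum_{w=3}^{\ell}\frac{w-2}{w^2}\,\Gamma(O_R)\ge c\log\ell\;\Gamma(O_R).
$$

For the second term, we bound the Fourier transform of $\kappa$. For $0<\theta<\pi$,

$$
\Big|\sum_d\kappa(d)e^{2i\theta d}\Big|\le\sum_{w=1}^\infty\frac{2\sin^2(w\theta)}{w^2\sin\theta}=\frac{\theta(\pi-\theta)}{\sin\theta}\le\pi.
$$

By Plancherel's theorem, convolution with $\kappa$ has norm at most $\pi$ on square-summable sequences with values in any Hilbert space. This is a variant of Hilbert's inequality.

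We apply it to operators with the semi-inner product $\omega(A^\dagger B)$. The sequence $(o_y)$ has norm at most $\sqrt R$. Only indices $1-\ell\le z<R+\ell$ contribute, and on these the sequence $(j_z)$ has norm at most $J\sqrt{R'}$. The expectation of the second term is thus at most $2\pi J\sqrt{RR'}$ in absolute value. ∎

*Proof of Theorem 1.* Apply Lemmas 5 and 6 to the generator and the state at each time $t$. The operator $V$ does not depend on $t$. Integrating (A1) and using (2) gives

$$
c\log\ell\;S(\rho,T)\le\operatorname{tr}[(\rho(T)-\rho)V]+144\pi RT\le R(\ell+144\pi T).
$$

Take $\ell=\lceil T\rceil+1$. ∎

*Proof of Theorem 3.* The $\gamma_x$ are uniformly bounded, so we may assume $I=[1,R]$ with $R\ge3$. In (A1) take $\ell=R$. We have $\omega(\mathcal L^\dagger(V))=0$ and $\Gamma(O_R)\ge\sum_{x=2}^{R-1}\gamma_x$, which gives the bound.

In the translation-invariant case, letting $R\to\infty$ gives $\omega(\gamma_x)=0$. Full-rank marginals then force $\gamma_x=0$, that is, $[L_{xa},O]=0$ for all $a$. On a long ring it follows that $0=\mathcal L^\dagger(O)=i[H,O]$. ∎

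## Appendix B: Keeping the density and current bounded

### 1. The recursion

Fix a large integer $n$. We consider points $p=(x,t)$ with $x\in\mathbb Z$ and $0\le t<2^n$. Those with $1\le x\le2^n$ are *sources*.

Let $\zeta(p)$ be independent random variables such that, for all real $s$,

$$
\mathbb E\,e^{s\zeta(p)}\le e^{s^2\sigma^2/2},\qquad\sigma^2=\frac1{a_0n}.
$$

Here $a_0$ is a large absolute constant, which we take to be an even integer. Set $\xi(p)=\zeta(p)$ if $p$ is an *active* source, as defined below, and $\xi(p)=0$ otherwise.

For $0\le k\le n$, let $e_k=(0,1)$ if $k$ is even and $e_k=(1,1)$ if $k$ is odd. Let $\theta_k=2^{-k}$ for $k<n$, and $\theta_n=0$. The accounts vanish at negative times and obey $u_0(p)=\xi(p)$ and

$$
u_k(p)=(1-\theta_k)\,u_k(p-e_k)+\theta_{k-1}\,u_{k-1}(p-e_{k-1}),\qquad k\ge1.\tag{B1}
$$

Define $Y_k(p)=\sum_{i\ge k}u_i(p)e_i\in\mathbb R^2$, and write $Y_0=(j,m)$. Summing (B1) over $k$ gives

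$$
m(x,t)=m(x,t-1)+j(x-1,t-1)-j(x,t-1)+\xi(x,t),\tag{B2}
$$

so $m$ is a density and $j$ is its current.

We use the maximum norm on $\mathbb R^2$. The number $Z(p)=\max_{k\ge1}|Y_k(p)|$ is determined by earlier rounds. We declare a source active if $Z(p)\le1/8$ and inactive if $Z(p)>1/4$. Between these thresholds any decision based on earlier rounds is allowed, which leaves room for rounding errors.

Because activity is decided in advance, successive conditioning shows that every deterministic real function $F$ satisfies

$$
\mathbb E\exp\Big(s\sum_qF(q)\xi(q)\Big)\le\exp\Big(\tfrac12s^2\sigma^2\|F\|_2^2\Big).\tag{B3}
$$

### 2. Kernel estimates

The solution of (B1) has the form $u_k(p)=\sum_qK_k(p-q)\xi(q)$. To describe $K_k$, start a token at the origin in stage $0$. In stage $k$ it takes steps $e_k$, and after each step it enters stage $k+1$ with probability $\theta_k$. Then $K_k(z)$ is the probability that it visits $z$ in stage $k$. Each kernel is supported in the cone $\{(x,t):0\le x\le t\}$. We set $K_n=0$ for $t\ge2^n$, which does not affect the solution.

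**Lemma 7.** *For all $k$, we have $\|K_k\|_1\le2^k$ and $\|K_k\|_\infty\le2^{1-k}$. For every set $I$ of stages,*

$$
\Big\|\sum_{k\in I}K_k\Big\|_2^2\le6|I|.\tag{B4}
$$

*If $d\ge1$ and $z=(x,d)$ lies in the cone, then*

$$
\|K_k1_{t\ge d}\|_2^2\le\frac{4\cdot2^k}d\quad(0\le k<n),\qquad\|K_k-K_k(\cdot-z)\|_2^2\le\frac{8d}{2^k}\quad(1\le k<n).\tag{B5}
$$

*Proof.* For $k<n$, the times $\tau_k$ spent in the stages are independent geometric variables with means $2^k$. Let $X_k=\sum_{i\le k}\tau_ie_i$ be the point where stage $k+1$ begins. Then

$$
K_k(z)=2^k\Pr[X_k=z+e_k].\tag{B6}
$$

This gives $\|K_k\|_1=2^k$. For $k\ge1$ the vectors $e_k$ and $e_{k-1}$ are linearly independent, so conditioning on the earlier times bounds the probability by $2^{-k}2^{1-k}$. For $k=0$ we have $K_0=\delta_0$.

For the last stage, the truncation gives $\|K_n\|_1\le2^n$. Conditioning on all times except $\tau_{n-1}$ gives $K_n(z)\le\Pr[X_{n-1}\in z+\mathbb Ze_n]\le2^{1-n}$.

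These bounds imply $\langle K_i,K_k\rangle\le2^{1-|i-k|}$, and summing proves (B4).

The time coordinate of $X_k$ has mean below $2^{k+1}$. By (B6) and Markov's inequality, $\|K_k1_{t\ge d}\|_1\le2^{2k+1}/d$.

Shifting a geometric law of parameter $\theta$ by one changes it by $2\theta$ in $\ell^1$. The vector $z$ is a sum of $d$ vectors from $\{e_k,e_{k-1}\}$, so (B6) gives $\|K_k-K_k(\cdot-z)\|_1\le4d$. Multiplying the last two bounds by $2^{1-k}$ proves (B5). ∎

### 3. The effect of feedback

**Lemma 8.** *If $a_0$ is large enough, each source is active with probability at least $3/4$. Moreover, with probability at least $1-2^{-n}$, we have $|m(p)|\le1/2$ and $|j(p)|\le1/2$ for all $p$.*

*Proof.* Fix a source $p$ and one coordinate of $\mathbb R^2$. By (B3) and (B4), the sum of $u_i(p)e_i$ over a set $I$ of stages is subgaussian in that coordinate, with variance parameter $6\sigma^2|I|$.

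Pad the number of stages $1,\dots,n$ to a power of two and split them dyadically. Level $h$ has $2^h$ blocks of length at most $2n2^{-h}$, and each $Y_k(p)$ is a sum of at most one block from each level. The standard bound on the maximum of subgaussian variables, summed over both coordinates, gives

$$
\mathbb EZ(p)\le2\sum_{h\ge0}\sqrt{24\,\sigma^2n\,2^{-h}\log2^{h+1}}\le\frac C{\sqrt{a_0}}.
$$

The first claim follows from Markov's inequality.

For the second claim, let $z=(x,d)$ lie in the cone, with $0\le d<2^n$. Let $k(z)$ be the smallest $k\ge1$ with $2^k>d$, and define the deterministic kernel

$$
F_z=\sum_{i<k(z)}e_i\,K_i1_{t\ge d}+\sum_{i\ge k(z)}e_i\,\big[K_i-K_i(\cdot-z)\big].
$$

Each coordinate of $F_z$ has $\ell^2$ norm at most $20$. For $d=0$ this holds because $F_z=e_0\delta_0$. For $d\ge1$, Eq. (B5) and $\|K_n\|_2\le\sqrt2$ bound the norm by

$$
\sum_{2^i\le d}2\sqrt{2^i/d}+\sum_{2^i>d}\sqrt{8d/2^i}+2\sqrt2\le20.
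$$

The accounts vanish outside $1\le x<2^{n+1}$, so there are at most $2^{4n+1}$ relevant pairs $(p,z)$. By (B3) and a union bound,

$$
\Big|\sum_qF_z(p-q)\xi(q)\Big|\le\frac14\quad\text{for all such }(p,z),\tag{B7}
$$

except with probability $2^{4n+3}e^{-a_0n/12800}$. This is at most $2^{-n}$ for large $a_0$.

Assume (B7) and fix $p$. If the backward cone of $p$ contains no active source, then $Y_0(p)=0$. Otherwise let $p-z$, with $z=(x,d)$, be a most recent active source in that cone. All noise in the cone of age less than $d$ vanishes, and therefore

$$
Y_0(p)=Y_{k(z)}(p-z)+\sum_qF_z(p-q)\xi(q).
$$

The first term has norm at most $1/4$ because $p-z$ is active. The second has norm at most $1/4$ by (B7). ∎

## Appendix C: Implementing the feedback by a local Lindbladian

### 1. A synchronous automaton

Each site holds a control symbol from a fixed finite alphabet and three charge bits, called static, right and left. A *particle* is a charge bit equal to $1$. A *bet* on a bond replaces the static pattern $10$ by $11$ or $00$ with equal probability.

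One step of the automaton has three parts.

1. Each control symbol is updated by a fixed deterministic function of the site and its two neighbors.
2. First on odd and then on even bonds $(x,x+1)$, the control symbols may order a swap of the right bit of $x$ with the left bit of $x+1$. If the static bits read $10$, they may also order a bet.
3. Each site may permute its charge bits, in a way determined by its own state.

For any control rule and any configuration, only bets change the number of particles.

We use the standard fact that a marked interval can start or stop an action simultaneously, after a delay linear in its length [20]. All markers are supplied by the initial state, so the rule will not depend on $n$.

**Moving particles.** Suppose that all particles in an interval of length $B$ are static, and that a target pattern with the same number of particles is written on a control track. The target can be reached in $\mathcal O(B)$ steps, as follows.

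Swapping across every internal bond, and then swapping the right and left bits on each site, rotates the $2B$ moving bits as a closed belt. Let each static particle outside the target board the first empty slot that passes. Let each empty target site take the first particle that passes.

There are at most $B$ boardings, so some slot always stays empty. Hence all surplus particles board within one revolution. If a target site stayed empty throughout a second revolution, the belt would end empty. All particles would then lie on target sites with one target site unfilled, contradicting the particle count.

**Layout.** Let $\lambda=a_0n$ and $b=\lambda^2$. A *segment* consists of $2^{n+1}$ cells of $6b$ sites each, so its length is

$$
\ell=12\,\lambda^22^n.
$$

Each cell is divided into $3\lambda$ fields of $2\lambda$ sites. The first $\lambda$ fields are used for betting, and the other $4b$ sites form a reservoir. Each cell starts with $3b$ static particles, and the first $2^n$ cells are marked as sources.

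On its control tracks, each field can store a constant number of signed binary numbers of length $2\lambda$. Adding or comparing two such numbers, shifting one by a marked number of places, or passing one to an adjacent field takes $\mathcal O(n)$ steps. All fields can convert between unary and binary in parallel in $\mathcal O(n^2)$ steps, using one Turing head per field. A whole control track can be shifted by one cell in $\mathcal O(n^2)$ steps.

**One round.** The $k$th field of a cell, counting from zero, stores an approximation $U_k$ to $bu_k$. In round $t$, cell $x$ does the following.

1. It updates $U_1,\dots,U_n$ by (B1), truncating each transferred amount $\theta_kU_k$ to a multiple of $2^{-5n}$. A source declares itself active if its computed value of $Z$ is at most $3/16$.
2. It rearranges its particles so that each betting field reads $1^\lambda0^\lambda$, with the remaining particles in the reservoir.
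3. If it is active, then for $\lambda^2$ steps it bets on the unique bond $10$ inside each betting field, as long as that bond exists. It stores the resulting change of its particle number as $U_0$.
4. It adds $\sum_{k\text{ odd}}U_k$ to a running total. It then exchanges particles with cell $x+1$, so that the net number sent so far is the integer part of that total. The exchanges are rearrangements of pairs of cells, first the odd pairs and then the even pairs.

A target pattern is written by passing a binary particle count along the fields, each field taking its share and converting it to unary. Every phase thus needs $\mathcal O(n)$ arithmetic operations and a constant number of conversions, track shifts and rearrangements. We allot each phase the same fixed multiple of $b$ steps, timed by a signal crossing the cell. The cells stay in step, and $2^n$ rounds take $\mathcal O(\ell)$ steps.

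**Correctness.** In phase 3, the charge of each betting field performs a simple random walk, stopped at displacement $\pm\lambda$. The $\lambda$ displacements are independent, centered and bounded by $\lambda$. Let $\zeta$ be their sum divided by $b$. By Hoeffding's lemma, $\zeta$ satisfies the assumption of Appendix B with $\sigma^2=\lambda^3/b^2=1/(a_0n)$.

The linear map in (B1) does not increase the $\ell^1$ norm over cells and stages. There are at most $n2^{2n+1}$ truncations, each causing an $\ell^1$ error of at most $2\cdot2^{-5n}$. For large $n$, the total error in the $U_k$ is therefore below $2^{-2n}$ in every round. Hence the decisions in phase 1 obey the activity rule of Appendix B. Since $|\zeta|\le1$, all stored numbers fit in $10n\le2\lambda$ bits.

The net number of particles sent across a cell boundary differs from $b\sum_tj(x,t)$ by less than $2$. By (B2), after phase 3 a cell holds $3b+bm(x,t)$ particles, up to an error of $4$.

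Suppose that $|m|,|j|\le1/2$ in all rounds before $t$. Then each exchange moves at most $b/2+4$ particles, and until the bets of round $t$ every cell holds between $b$ and $5b$ particles. All rearrangements up to that moment are feasible. We can therefore couple the automaton to the recursion, with the same $\zeta$ and the same decisions, until the first violation of these bounds. Its behavior afterwards is irrelevant.

By Lemma 8, each of the $4^n$ source points is active, with no earlier violation, with probability at least $3/4-2^{-n}\ge1/2$. This event is determined before its bets are placed. By Kolmogorov's maximal inequality, each walk makes at least $\lambda^2/2$ steps with probability at least $1/2$. The expected number of bets in a segment is thus at least

$$
4^n\cdot\frac12\cdot\frac{\lambda^3}4\ge c\,\frac{\ell^2}n.\tag{C1}
$$

### 2. Continuous time

The automaton can be written as a brickwork circuit with one fixed stochastic two-site gate $G$. Each site counts layers modulo four. Two layers copy the neighbors' states, and two carry out the bond operations. On-site operations are absorbed into these gates. For every input, $G$ either preserves the particle number or makes one bet. The $2^n$ rounds take at most $C_1\ell$ layers, for a constant $C_1\ge1$.

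We remove the global clock by the usual local handshake [21]. Give each site an arrow, and a frozen bit that marks the ends of segments. At rate one, a bond whose arrows read $\rightarrow\leftarrow$ applies $G$ and reverses both arrows, except that marked sites never reverse theirs.

This is a translation-invariant, nearest-neighbor jump process. It conserves the mean particle number from every configuration. Take $O$ to be one third of the particle number, so that $\|o_x\|\le1$. By (2), $9S(\rho,T)$ is the expected number of bets up to time $T$.

Place $\lfloor N/\ell\rfloor$ segments side by side, each with arrows $\rightarrow\leftarrow\cdots\rightarrow\leftarrow$, and give any leftover sites the arrow $\rightarrow$. No bond outside a segment ever fires. Within a segment, a gate becomes available exactly when its predecessors in the circuit have fired. The gate outcomes therefore have the same joint law as in the circuit, and they are independent of the firing times.

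The firing time of a gate in layer $s$ is a maximum, over at most $2^s$ backward paths, of sums of at most $s$ independent exponential variables of mean one. By a Chernoff bound, it exceeds $T$ with probability at most $4^se^{-T/2}$. This is below $1/2$ when $T\ge5s$.

*Proof of Theorem 2.* Choose the largest $n$ with $5C_1\ell\le T$. Then $\ell=\Theta(T)$, $n=\Theta(\log T)$ and $\ell\le N$. Every gate counted in (C1) has fired by time $T$ with probability at least $1/2$, independently of its outcome. Hence

$$
9S(\rho,T)\ge\Big\lfloor\frac N\ell\Big\rfloor\frac{c\,\ell^2}{2n}\ge c'\frac{NT}{\log T}.\qquad∎
$$

## Appendix D: Linear spreading in two and more dimensions

### 1. A bound for voter models

Consider $N$ spins $\eta_z=\pm1$, where $z$ copies $z'$ at rate $a(z,z')$. We call the rates *balanced* if $\sum_{z'}a(z,z')=\sum_{z'}a(z',z)$ for every $z$. In that case $O=\sum_z\eta_z$ is conserved. Define

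$$
(Qf)(z)=\sum_{z'}a(z,z')\,[f(z')-f(z)],\qquad\phi(t)=\max_z\|e^{tQ}\delta_z\|_2^2.
$$

The matrix $e^{tQ}$ is doubly stochastic, so $\phi\le1$.

Start from independent uniform spins. Only one spin flips at a time, so $\Sigma=\mathbb E[\eta\eta^\top]$ obeys

$$
\dot\Sigma=Q\Sigma+\Sigma Q^\top+\operatorname{diag}(g_z),\qquad\Sigma(0)=\mathbb 1.
$$

Here $g_z$ is four times the expected flip rate at $z$, and $\sum_zg_z=\dot S$. Solving this equation and using $\operatorname{tr}\Sigma=N$ gives

$$
N\le N\phi(t)+\int_0^t\phi(t-s)\,\dot S(s)\,ds.
$$

Integrating over $0\le t\le T$, we obtain

$$
S(T)\ge N\left(\frac T{\int_0^T\phi(t)\,dt}-1\right).\tag{D1}
$$

It thus suffices to find balanced rates with $\int_0^N\phi\le C$ on a torus of side $M$, where $N=M^D$. For $D\ge3$ the usual nearest-neighbor voter model works, since $\phi(t)\le C(t^{-1/2}+M^{-1})^D$.

### 2. Layered drift in two dimensions

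For $0\le y<M$, let $\varepsilon_y=1$ if the base-four expansion of $y$ contains an even number of threes, and $\varepsilon_y=-1$ otherwise. Let $(x,y)$ copy each of $(x,y+1)$, $(x,y-1)$ and $(x+\varepsilon_y,y)$ at rate one. These rates are balanced. A Fourier transform in $x$ reduces $Q$ to

$$
Q_q=\Delta+i\varepsilon\sin q-(1-\cos q),\qquad q\in\tfrac{2\pi}M\mathbb Z\cap(-\pi,\pi],
$$

where $\Delta$ is the discrete Laplacian in $y$.

We use the matrix case of Theorem 1.3 of Wei [22]. It states that if $\operatorname{Re}\langle f,Bf\rangle\le0$ for all $f$, and $\|(B-i\nu)f\|\ge\Psi\|f\|$ for all $f$ and all real $\nu$, then $\|e^{tB}\|\le e^{\pi/2-\Psi t}$ for $t\ge0$. The next lemma is a lattice analogue of the estimates for rough shear flows in that paper.

**Lemma 9.** *For $M\ge256$, we have $\|e^{tQ_q}\|\le Ce^{-c|q|^{4/3}t}$.*

*Proof.* The claim is immediate for $q=0$, and for $|q|>\pi/2$, where $1-\cos q\ge1$. Otherwise let $s=\sin q$, and let $w$ be the smallest power of four with $|s|w^{3/2}\ge1$. Then $w\le4|s|^{-2/3}$. Since $|s|\ge4/M$, we also have $4w\le M$.

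The sum of $\varepsilon$ over an aligned block of length $4^k$ is $\pm2^k$. Every subinterval of $[0,M-1]$ splits into aligned blocks with at most six of each length. Hence the sum over an interval of length $u$ is at most $12\sqrt u$ in absolute value.

Partition $[0,M-1]$ into aligned blocks of length $4w$, attaching the leftover sites to the last one. Let $I$ be one of the resulting intervals. The first and fourth quarters of its aligned block carry opposite sign patterns. On either quarter, indexed by $0\le i<w$, define

$$
\chi(i)=\min\Big(1,\frac{i+1}{\delta w},\frac{w-i}{\delta w}\Big),\qquad\delta=48^{-2},
$$

and set $\chi=0$ elsewhere. Then $|\nabla\chi|\le1/(\delta w)$. Also, $\chi$ is an average of indicators of intervals, each obtained by removing at most $\delta w$ sites from either end of the quarter. Therefore

$$
\sum\chi\ge\frac w2,\qquad\Big|\sum\chi\varepsilon\Big|\ge\sqrt w-24\sqrt{\delta w}=\frac{\sqrt w}2.
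$$

Fix a real $\nu$, and set $v=s\varepsilon-\nu$ and $\mu=|s|\sqrt w+|\nu|w$. Note that $\mu\ge1/w$. Choose the quarter on which $s\sum\chi\varepsilon$ and $-\nu\sum\chi$ do not have opposite signs. Then $|\sum\chi v|\ge\mu/2$, while the sum of $\chi v$ over any interval is at most $12\mu$ in absolute value.

For a vector $f$, let $g=\Delta f+ivf$. Summation by parts gives

$$
i\sum\chi vf=\sum\chi g+\sum\nabla\chi\,\nabla f.
$$

For $y_0\in I$, write $f(y)-f(y_0)$ as a sum of gradients. Each gradient is then multiplied by a sum of $\chi v$ over an interval, so

$$
\frac\mu2|f(y_0)|\le\sum_I|g|+\Big(\frac1{\delta w}+12\mu\Big)\sum_{\text{bonds meeting }I}|\nabla f|.
$$

Divide by $\mu$, apply the Cauchy–Schwarz inequality with $|I|<8w$, and sum over $y_0$ and $I$. This yields

$$
\|f\|^2\le Cw^4\|g\|^2+Cw^2\|\nabla f\|^2.
$$

Since $\|\nabla f\|^2=-\operatorname{Re}\langle f,g\rangle\le\|f\|\|g\|$, we conclude that $\|g\|\ge cw^{-2}\|f\|\ge c|q|^{4/3}\|f\|$. Wei's theorem, applied to $B=\Delta+is\varepsilon$, completes the proof. ∎

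The Trotter formula gives the pointwise bound $|e^{tQ_q}\delta_y|\le e^{t\Delta}\delta_y$, and the heat kernel on a ring satisfies $\|e^{t\Delta}\delta_y\|^2\le C(t^{-1/2}+M^{-1})$. We use this for the first half of the time interval and Lemma 9 for the second half. By Plancherel's theorem,

$$
\phi(t)\le C\big(t^{-1/2}+M^{-1}\big)\frac1M\sum_qe^{-c|q|^{4/3}t}\le C\big(t^{-1/2}+M^{-1}\big)\big(t^{-3/4}+M^{-1}\big).
$$

Together with $\phi\le1$, this gives $\int_0^{M^2}\phi\le C$.

### 3. Translation invariance and steady states

*Proof of Theorem 4.* For $D\ge3$ we use the usual voter model. For $D=2$, give each site $z$ a frozen sign $\varepsilon_z$ and two spins $\eta_z^+$ and $\eta_z^-$. The spin $\eta^\pm_{(x,y)}$ copies $\eta^\pm_{(x\pm1,y)}$ at rate one. The selected spin $\eta_z^{\varepsilon_z}$ also copies the selected spin of each vertical neighbor at rate one.

This rule is translation invariant. Its rates are balanced for every configuration of frozen signs, so the total magnetization is conserved for all states. When $\varepsilon_{(x,y)}=\varepsilon_y$, the selected spins evolve exactly as the layered model, and flips of the other spins only add to the spread.

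In both cases, (D1) gives $S\ge cNT$ for all large $T\le N$. Dividing the rates and $O$ by constants enforces the normalization of Section II and only changes the constants. By (2), the spread is linear in $\rho$. Our initial state is a mixture of computational basis states, so one of them satisfies the same bound.

Finally, take $T=N$ and average $\rho(t)$ over $0\le t\le N$ and over all translations. The resulting state $\omega_N$ satisfies $\omega_N(\gamma_0)\ge c$, and $|\omega_N(\mathcal L^\dagger(A))|\le2\|A\|/N$ for every local $A$. Any limit point as $N\to\infty$ is a translation-invariant steady state with $\omega(\gamma_0)\ge c$. ∎
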